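# Limits of Memoryless Probabilistic Surrogates for Linear Gaussian Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contract-based synthesis replaces a large stochastic environment by a small surrogate whose state is a function of the environment's current state. We determine how accurate such a surrogate can be. Our setting is an autonomous linear Gaussian environment with scalar output. Its whitened dynamics must have singular values in $[\alpha,a]$, where $a^2<\alpha\le a<1$. Error is the one-step total variation defect, in mean square under the stationary law. We prove that every measurable reduction with small error $\delta$ determines, to Euclidean accuracy $O(\delta)$, a *linear* reduction with error $O(\delta)$. The constants depend only on $\alpha$ and $a$. For surrogates with additive log-concave noise and locally uniform error bounds, linear projections are therefore optimal at every order, up to a constant factor. On an explicit $n$-dimensional convoy, the optimal error in this class at order $k$ is $\Theta(\sqrt{1-k/n})$. A simulation relation with slack reaches error $\delta$ on the same convoy at order $O(\log(1/\delta))$.

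## 1 Introduction

Formal controller synthesis becomes expensive as the state dimension grows, so much depends on how far a model can be reduced before it is discretized. Schön, Haesaert and Soudjani [1] reduce an environment in two stages. A *behavioral inclusion* maps its state $x$ to a smaller state $P(x)$, and an adversary accounts for what was discarded. *Ambiguity compensation* then replaces the adversary by a nominal model, at the price of a failure probability $\delta$ per step.

The map $P$ may be any measurable function, but the case study of [1] uses a coordinate projection. This leaves open how much a better map could gain. For a stable linear system one might expect a gain without limit. The output depends only weakly on most state directions, and a discontinuous map can pack many coordinates into one.

We show that, for a class of linear Gaussian systems, this freedom is worth at most a constant factor. We also show that the resulting optimum can be very poor. The obstacle is that the surrogate state is *memoryless*: it must be a function of the present state alone.

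**Contributions.** Our results concern autonomous linear Gaussian environments with scalar output that satisfy the singular value condition of Assumption 1.

1. We prove a dimension-free linearization theorem. Any measurable memoryless surrogate with small error approximately determines a linear projection of the state with comparable error (Theorem 1).
2. For surrogates with additive log-concave noise and locally uniform error, we determine the optimal error at each order up to constants. We also bound the size of arbitrary finite memoryless surrogates (Theorem 2).
3. We construct a convoy on which a small error $\delta$ requires order $(1-O(\delta^2))n$ in that class. A finite memoryless surrogate needs $(\Omega(\sqrt n/\delta))^{(1-O(\delta^2))n}$ states, which nearly matches a grid on the whole state space (Theorem 3).
4. We show that a known coupling compensator reaches error $\delta$ on the same convoy at order $O(\log(1/\delta))$ (Proposition 1). The loss therefore comes from the form of the relation.

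Section 2 reviews earlier work, and Section 3 states the problem. Section 4 connects it to the relations of [1]. Sections 5 and 6 contain the general results and the convoy, and Section 7 concludes. Theorem 1 is proved in Appendix A.

## 2 Related Work

Sub-simulation relations [1,2] and coupling compensators [3] give upper bounds on the error of a chosen model. Pola et al. [4] study exact reduction of linear stochastic systems by linear quotients. Approximate lumping is surveyed in [5], and Barnett and Seth [6] optimize an information-theoretic closure error over linear coarse-grainings of linear systems. Kozdoba and Mannor [7] bound the number of nonlinear coordinates that suffice to retain a whole transfer operator. We know of no earlier dimension-free comparison between arbitrary measurable reductions and linear ones.

Among lower bounds, the closest work is by Delimpaltadakis and Gleizer [8]. They use rate-distortion theory to bound abstractions that approximate the full state trajectory of a deterministic system. Our surrogates need only reproduce one scalar output, and the main task is to prove that they must nevertheless encode almost the whole state. For finite chains, Kiefer and Tang [9] and Spork et al. [10] show that errors can grow when a non-transitive approximate bisimulation is replaced by a partition. We obtain a separation in model order that holds against all measurable maps at once.

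Several ideas in our proofs are borrowed. The trace argument for the convoy is a finite-dimensional form of Voiculescu's self-commutator estimate [12], which belongs to Halmos's theory of quasitriangular operators [11]. Assumption 1 resembles the non-resonance conditions used to linearize contractions [13]. The Borsuk–Ulam theorem is a standard tool for nonlinear widths [14], and it was extended to discontinuous maps in [15]. The new ingredient is the iteration over scales in Appendix A.3, which removes the dependence on dimension.

## 3 Preliminaries and Problem Statement

**Notation.** Spaces are Polish and maps are Borel. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Projections are orthogonal. Let $\gamma=\mathcal N(0,I_n)$ and $X\sim\gamma$. The norm $\|\cdot\|_p$ is the $L^p$ norm of a random vector, or of a function under $\gamma$. The image of a measure $\mu$ under $P$ is $P_*\mu$, and $\mathrm{TV}(\mu,\nu)=\sup_S|\mu(S)-\nu(S)|$.

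Let $\mu,\mu'$ be Gaussian with common covariance $\Sigma\succeq\sigma^2I$ and means at distance $s$. Then, for $0\le f\le1$,

$$
\mathrm{TV}(\mu,\mu')\le\frac{s}{\sigma\sqrt{2\pi}},\qquad \int f\,d\mu'\le e^{s^2/(2\sigma^2)}\Big(\int f\,d\mu\Big)^{1/2}. \tag{1}
$$

The second inequality is Cauchy–Schwarz applied to the likelihood ratio.

### 3.1 Environments

We consider the system

$$
\mathbf E:\qquad x_{t+1}=Ax_t+w_t,\qquad y_t=b^\top x_t,\qquad w_t\sim\mathcal N(0,I-AA^\top), \tag{2}
$$

with $x_t\in\mathbb R^n$, $\|b\|=1$ and i.i.d. noise. Its transition kernel is denoted by $\mathbf t$, and its stationary law is $\gamma$. Every stable linear system with nondegenerate centered Gaussian noise has state dynamics of this form once its stationary covariance is whitened.

**Assumption 1 (Pinching).** The singular values of $A$ lie in $[\alpha,a]$, where $a^2<\alpha\le a<1$.

Throughout, $c$, $C$ and $\delta_0$ are positive constants that depend only on $(\alpha,a)$. The values of $c$ and $C$ may change between occurrences.

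*Running example.* Consider a convoy of $n$ vehicles, each reacting weakly to the velocity deviation of the next one. Only the first vehicle is observed. We set

$$
A=0.8\,I+0.05\,T,\qquad (Tx)_j=\sqrt{1-j/n}\;x_{j+1}\quad(j<n),\qquad (Tx)_n=0,\qquad b=e_1. \tag{3}
$$

Since $\|T\|\le1$, Assumption 1 holds for every $n$ with $\alpha=0.75$ and $a=0.85$.

### 3.2 Memoryless Surrogates

**Definition 1 (Memoryless surrogate).** A memoryless surrogate consists of a space $\mathbb Z$, a map $P:\mathbb R^n\to\mathbb Z$, a probability kernel $\hat{\mathbf t}$ on $\mathbb Z$, and an output map $\hat h:\mathbb Z\to\mathbb R$. Its defect at $x$ is

$$
\Delta(x)=\max\Big\{\mathrm{TV}\big(P_*\mathbf t(\cdot|x),\,\hat{\mathbf t}(\cdot|P(x))\big),\ \min\{1,|b^\top x-\hat h(P(x))|\}\Big\}.
$$

The surrogate has

- (a) *error at most $\delta$* if $\|\Delta\|_2\le\delta$;
- (b) *locally uniform error at most $\delta$* if some function $\Delta^+$ with $\|\Delta^+\|_2\le\delta$ satisfies $\Delta(x')\le\Delta^+(x)$ whenever $\|x'-x\|\le1$;
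- (c) *order $k$* if $\mathbb Z=\mathbb R^k$ and $\hat{\mathbf t}(\cdot|z)$ is the law of $\hat f(z)+\hat w$, where $\hat w$ has a fixed log-concave density.

Neither $P$ nor $\hat f$ has to be continuous. Condition (c) covers the nominal models of [1] with a deterministic nominal adversary and Gaussian noise truncated to a convex set. Some restriction on the noise is needed for the order to be meaningful. Without one, a Borel isomorphism $\mathbb R^n\to\mathbb R$ gives an exact one-dimensional surrogate.

### 3.3 Problem Formulation

> **Problem 1.** Let $\delta_k^*$ be the infimum of the locally uniform errors of memoryless surrogates of order $k$. Determine $\delta_k^*$ up to factors independent of $n$ and $k$. Bound the number of states that a finite memoryless surrogate needs to reach error $\delta$.

## 4 System Interrelations

We recall the two relations of [1, Definitions 2 and 4] for autonomous environments.

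Let an environment have kernel $\mathbf t'$ on a region of validity $\mathbb X$. A *behavioral inclusion* in a simulator $\mathbf S$ is an output-preserving map $P$ with the following property. For every $x\in\mathbb X$, some adversary makes the transition law of $\mathbf S$ from $P(x)$ equal to $P_*\mathbf t'(\cdot|x)$.

An *$(\varepsilon,\delta)$-sub-simulation relation* (SSR) relates every concrete initial state to an abstract one, and related states have outputs within $\varepsilon$. For each related pair, there must be a measure of mass at least $1-\delta$ on the relation whose marginals are dominated by the two transition laws.

Ambiguity compensation [1, Theorem 2] uses the *identity* relation as a $(0,\delta)$-SSR between a nominal simulator and the simulator under each adversary. The next lemma shows that this produces a memoryless surrogate. It allows for the truncation required by the boundedness assumption of [1].

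**Lemma 1.** *Let $\mathbf t'$ be a kernel on $\mathbb X\subseteq\mathbb R^n$ with $\mathrm{TV}(\mathbf t'(\cdot|x),\mathbf t(\cdot|x))\le p$ on $\mathbb X$. Suppose that $\mathbb X$ contains the unit neighborhood of a set $S$ with $\gamma(S)\ge1-p$. Then a behavioral inclusion of $\mathbf t'$, followed by ambiguity compensation with error $\delta$, gives a memoryless surrogate of $\mathbf E$ with locally uniform error at most $\delta+p+\sqrt p$.*

*Proof.* A measure on the diagonal has equal marginals. Two probability laws that dominate a common measure of mass $1-\delta$ are within $\delta$ in total variation. Taking the nominal kernel as $\hat{\mathbf t}$ therefore gives $\Delta\le\delta+p$ on $\mathbb X$, for any extension of the surrogate beyond $\mathbb X$. Set $\Delta^+=\delta+p$ on $S$ and $\Delta^+=1$ elsewhere. ∎

*Running example.* For $0<\delta\le1/2$, define

$$
\beta_j=\sqrt{2\ln(2^{j+2}/\delta^2)},\qquad \mathbb W=\prod_{j=1}^n[-\beta_j,\beta_j],\qquad \mathbb X=10\,\mathbb W. \tag{4}
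$$

By a union bound, each of $X$ and $w_t$ lies in $\mathbb W$ with probability at least $1-\delta^2/2$. Since $\beta_{j+1}\le2\beta_j$, we have $A\mathbb X+\mathbb W\subseteq\mathbb X$. Truncating the noise to $\mathbb W$ thus defines a *bounded convoy* on $\mathbb X$. Lemma 1 applies with $S=\mathbb W$ and $p=\delta^2/2$. A compensation error $\delta$ for the bounded convoy therefore gives locally uniform error at most $2\delta$.

## 5 Optimal Surrogates

If a projection $Q$ is used as the reduction map, the discarded state enters the reduced dynamics through $QA(I-Q)x$. The best projection of rank at most $k$ achieves

$$
\lambda_k=\min\big\{\|QA(I-Q)\|_F:\ Q\text{ a projection},\ Qb=b,\ \operatorname{rank}Q\le k\big\}.
$$

Our main result extracts such a projection from an arbitrary surrogate.

**Theorem 1 (Linearization).** *Let Assumption 1 hold, and let a memoryless surrogate of $\mathbf E$ have error at most $\delta\in(0,\delta_0]$. Then there are a projection $Q$ with $Qb=b$ and a map $D:\mathbb Z\to\operatorname{ran}Q$ such that*

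- *(a) $\|QA(I-Q)\|_F\le C\delta$;*
- *(b) $\big\|\min\{1,\|QX-D(P(X))\|\}\big\|_2\le C\delta$;*
- *(c) $\operatorname{rank}Q\le k$, provided that the surrogate has order $k$ and locally uniform error at most $\delta$.*

Part (b) bounds the Euclidean error of the whole vector $QX$, however large its dimension is. This is what makes the following bounds independent of $n$.

**Theorem 2 (Optimal trade-off).** *Let Assumption 1 hold.*

- *(a) For $1\le k\le n$, we have $c\lambda_k\le\delta_k^*\le C\lambda_k$.*
- *(b) A memoryless surrogate with $N$ states and error at most $\delta\in(0,\delta_0]$ satisfies*
$$N\ge\tfrac12\big(c\sqrt d/\delta\big)^d,\qquad d=\min\{k:\lambda_k\le C\delta\}.$$

*Proof.* (a) Consider a surrogate of order $k$ with locally uniform error at most $\delta>0$. If $\delta\le\delta_0$, Theorem 1 gives $\lambda_k\le C\delta$. Otherwise $\delta>\delta_0\lambda_k$, because $\lambda_k\le\lambda_1<1$.

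For the upper bound, let $Q$ attain $\lambda_k$ and put $B=QA(I-Q)$. Use $P=Q$, the output $b^\top z$, and the nominal dynamics $z_+=QAz+Qw$. The noise covariance is at least $(1-a^2)I$ on $\operatorname{ran}Q$, so (1) gives $\Delta(x)\le C\|Bx\|$. The function $\Delta^+(x)=C(\|Bx\|+\|B\|)$ then has $\|\Delta^+\|_2\le2C\lambda_k$.

If $\operatorname{rank}Q<k$, we pad this surrogate to order $k$. Choose $k-\operatorname{rank}Q$ orthonormal vectors $u_i\in\ker Q$, and append the coordinates $R\,u_i^\top x \bmod 1$ to $P$. Model them as independent uniform variables on $[0,1]$. Given $x$ and $Qx_+$, the variables $u_i^\top x_+$ are jointly Gaussian with a fixed nondegenerate covariance. The added defect therefore tends to zero uniformly in $x$ as $R\to\infty$.

(b) Take $Q$ and $D$ from Theorem 1, and let $d'=\operatorname{rank}Q\ge d$. For small $\delta_0$, Markov's inequality shows that $QX$ lies within $2C\delta$ of one of the $N$ values of $D$ with probability at least $1/2$. A ball of radius $s$ in $\mathbb R^{d'}$ has standard Gaussian measure at most

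$$
\frac{2^{-d'/2}s^{d'}}{\Gamma(d'/2+1)}\le\big(s\sqrt{e/d'}\big)^{d'}.
$$

Hence $N\ge\frac12(c\sqrt{d'}/\delta)^{d'}$. This expression increases with $d'$ once $\delta_0\le c$. ∎

*Remark 1 (Scope).* The lower bounds allow the defect to depend on the full state and to be large on rare sets. By Lemma 1, they also apply to the worst-case error used in [1]. They concern the one-step error of the relation, rather than the satisfaction probability of a particular specification. They do not apply to solving the game against the adversary directly. Nor do they apply to relations with slack, such as [1, Proposition 1] with $\varepsilon_r>0$.

## 6 Case Study

We return to the convoy (3), for which all constants are absolute.

**Memoryless reduction.** The weights in (3) are chosen so that $\lambda_k$ can be computed exactly.

**Theorem 3 (Convoy).** *For the convoy and $1\le k\le n$,*

$$
\lambda_k=\tfrac1{20}\sqrt{1-k/n},\qquad\text{and hence}\qquad c\sqrt{1-k/n}\le\delta_k^*\le C\sqrt{1-k/n}.
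$$

*For $0<\delta\le\delta_0$, the least number $N^*$ of states of a memoryless surrogate with error at most $\delta$ satisfies*

$$
\tfrac12\big(c\sqrt n/\delta\big)^{(1-C\delta^2)n}\le N^*\le\big(C\sqrt n/\delta\big)^n .
$$

*Proof.* Direct computation gives $TT^\top-T^\top T=bb^\top-I/n$. For every projection $Q$ with $Qb=b$, it follows that

$$
\|QT(I-Q)\|_F^2-\|(I-Q)TQ\|_F^2=\operatorname{tr}\big(Q(TT^\top-T^\top T)\big)=1-\frac{\operatorname{rank}Q}{n}.
$$

Since $QA(I-Q)=QT(I-Q)/20$, we obtain $\lambda_k\ge\frac1{20}\sqrt{1-k/n}$. The projection onto the first $k$ coordinates attains this value. Theorem 2 now gives the bounds on $\delta_k^*$. It also gives the lower bound on $N^*$, because $d\ge(1-C\delta^2)n\ge n/2$ for small $\delta_0$.

For the upper bound, recall that a standard normal variable has a $q$-level quantizer with mean squared error at most $C/q^2$ [16, Section 6]. Apply it to each coordinate with $q=\lceil C\sqrt n/\delta\rceil$. This gives a map $P:\mathbb R^n\to\mathbb R^n$ with at most $q^n$ values and $\|X-P(X)\|_2\le\delta$. Put $\hat{\mathbf t}(\cdot|z)=P_*\mathbf t(\cdot|z)$ and $\hat h(z)=z_1$. By (1), $\Delta(x)\le\|x-P(x)\|$. ∎

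In particular, a surrogate of order $n/2$ is at most a constant factor more accurate than the one that retains only the first vehicle.

**Reduction with slack.** For comparison, we apply the coupling compensator idea of [3]. The abstract state may now deviate from the concrete one, and the deviation depends on the past.

**Proposition 1 (Separation).** *Let $0<\delta\le1/2$. Let $L=O(\log(1/\delta))$ be the least positive integer with $10\beta_{L+1}\le2^L\delta$. For every $n>L$, the bounded convoy (4) has the following properties.*

- *(a) Suppose that a behavioral inclusion, followed by ambiguity compensation with error $\delta$, gives a nominal model of order $k$. Then $k\ge(1-C\delta^2)n$.*
- *(b) An $L$-dimensional linear Gaussian model is in a $(0,\delta)$-SSR with the bounded convoy, for all initial states in $\mathbb X$.*

*Proof.* Part (a) follows from Lemma 1 and Theorem 3.

For (b), let $A_L$ be the leading $L\times L$ block of $A$. Use the model $z_+=A_Lz+\hat w$ with output $z_1$, where $\hat w$ is distributed as the first $L$ coordinates of the untruncated noise $w$. Relate $z$ to $x\in\mathbb X$ when

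$$
z_1=x_1,\qquad |z_j-x_j|\le2^{j-1}\delta\quad(j\le L).
$$

Every $x\in\mathbb X$ is related to $x_{1:L}$. With the convention $z_{L+1}=0$, the inequality also holds for $j=L+1$, by the choice of $L$.

For a related pair, the offset $g=A_Lz-(Ax)_{1:L}$ satisfies $|g_1|\le0.1\,\delta$ and $|g_j|\le0.9\cdot2^{j-1}\delta$. Apply (1) with $\sigma^2=1-0.85^2$. It shows that we can couple the noises so that $\hat w=w_{1:L}-g_1e_1$, except with probability at most $0.1\,\delta$. If this equality holds and $w\in\mathbb W$, the successor states are related.

Restrict the coupling to that event. Its mass is at least $1-0.1\,\delta-\delta^2/2\ge1-\delta$. Its marginals are dominated by the nominal and the truncated transition laws. ∎

## 7 Conclusion

For pinched linear Gaussian environments and surrogates with additive log-concave noise, arbitrary measurable maps improve the locally uniform error of linear projections by at most a constant factor. On the convoy, behavioral inclusion followed by compensation over the identity relation must therefore retain almost every dimension to reach a small error. Allowing slack in the relation makes the required order independent of $n$.

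We have not optimized the constants, and the threshold $\delta_0$ given by our proof is small. We do not know whether Theorem 2(a) holds without the condition $a^2<\alpha$.

## A Proof of Theorem 1

We first show that $P$ reveals the linear functionals in one subspace almost completely, and those orthogonal to it hardly at all. This controls each direction separately, so the total Euclidean error could still grow with $n$. We then halve that error repeatedly, tilting the subspace slightly at each step. The remaining steps derive (a)–(c). We decrease $\delta_0$ whenever necessary.

**Setup.** Let $\pi(\cdot|z)$ be a regular conditional law of $X$ given $P(X)=z$. Given $X$, draw $X'\sim\pi(\cdot|P(X))$. Then $X'\sim\gamma$ and $P(X')=P(X)$ almost surely. Moreover, $X$ and $X'$ are conditionally i.i.d. given $P(X)$.

Let $\Pi$ denote conditional expectation given $P$, acting on $L^2(\gamma)$, and put

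$$
M=\mathbb E[X'X^\top]=\operatorname{Cov}\big(\mathbb E[X|P(X)]\big).
$$

Thus $0\preceq M\preceq I$ and $\operatorname{Cov}(X-X')=2(I-M)$. For a matrix $B$ with $n$ columns and a scale $r>0$, define

$$
\rho(B,r)=\big\|\min\{1,\|B(X-X')\|/r\}\big\|_2 .
$$

Let $Kf(x)=\int f\,d\mathbf t(\cdot|x)$, and let $\mathcal H$ be the orthogonal complement of the affine functions in $L^2(\gamma)$. The operator $K^j$ is the second quantization of $(A^j)^\top$. We use three standard facts [17, Chapters 4–5]:

- $K$ is a contraction on every $L^p(\gamma)$.
- $K^j$ maps $\mathcal H$ into itself, with norm at most $a^{2j}$.
- If $a^{2j}\le1/3$, then $\|K^jf\|_2\le\|f\|_{4/3}$. This is Nelson's hypercontractivity theorem [18].

Fix an integer $m$, depending only on $(\alpha,a)$, such that

$$
a^{2m}\le\alpha^m/40. \tag{5}
$$

Write $\mu_x^j=P_*\mathbf t^j(\cdot|x)$ and $\tau_j(x,x')=\mathrm{TV}(\mu^j_x,\mu^j_{x'})$. For every $G:\mathbb Z\to[0,1]$, we have $|K(G\circ P)-(\hat{\mathbf t}G)\circ P|\le\Delta$. Telescoping gives

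$$
\mathrm{TV}\big(\mu^j_x,\hat{\mathbf t}^j(\cdot|P(x))\big)\le\sum_{i=0}^{j-1}K^i\Delta(x).
$$

Since $P(X)=P(X')$, it follows that

$$
\|\tau_j(X,X')\|_2\le2j\delta. \tag{6}
$$

### A.1 The Matrix $M$ Is Nearly a Projection

**Lemma 2.** *There is a projection $Q_0$ with $\|M-Q_0\|\le C\sqrt\delta$ and $\|MA^m(I-Q_0)\|\le C\sqrt\delta$.*

*Proof.* Write $\ell_u(x)=u^\top x$. For unit vectors $u$ and $v$, let $f=(I-\Pi)\ell_u$ and $g=\Pi\ell_v=G\circ P$. Both have $L^4$ norm at most $2\cdot3^{1/4}$.

Given $(X,X')$, draw $(Z,Z')$ from a maximal coupling of $\mu^m_X$ and $\mu^m_{X'}$. Both $Z$ and $Z'$ have law $P_*\gamma$, and $\mathbb P(Z\ne Z')\le2m\delta$ by (6). We have $\mathbb E[f(X)G(Z)]=\langle f,K^mg\rangle$. We also have $\mathbb E[f(X)G(Z')]=\mathbb E[f(X)K^mg(X')]=0$, because $\Pi f=0$. Hölder's inequality gives

$$
|\langle f,K^mg\rangle|\le2\|f\|_4\|g\|_4\sqrt{2m\delta}\le C\sqrt\delta .
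$$

Next, $\Pi\ell_v=\ell_{Mv}+q_v$, where $q_v\in\mathcal H$ and $\|q_v\|_2^2=v^\top(M-M^2)v$. Consequently $f=\ell_{(I-M)u}-q_u$, and

$$
\langle f,K^mg\rangle=v^\top MA^m(I-M)u-\langle q_u,K^mq_v\rangle .
$$

With $\nu=\|M-M^2\|$, we obtain

$$
\|MA^m(I-M)\|\le C\sqrt\delta+a^{2m}\nu. \tag{7}
$$

Suppose that $\nu>0$, and choose an eigenvalue $s\in(0,1)$ of $M$ with $s(1-s)=\nu$. Let $V_-$ and $V_+$ be the spectral subspaces of $M$ for $[0,s]$ and $[s,1]$. Their dimensions sum to at least $n+1$. As $A^m$ is invertible, there is a unit vector $u'\in V_-$ with $A^mu'\in V_+$.

Write $u'=(I-M)u$ with $\|u\|\le1/(1-s)$. Since $\|MA^mu'\|\ge s\alpha^m$, the left side of (7) is at least $\alpha^m\nu$. By (5), we conclude that $\nu\le C\sqrt\delta$.

Let $Q_0$ be the spectral projection of $M$ for $[1/2,1]$. Then $\|M-Q_0\|\le2\nu$, and (7) gives the second claim. ∎

### A.2 Comparing Two Initial States

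For a projection $Q$ and a scale $r\ge1$, define

$$
\begin{aligned}
\psi(x)&=\int Q(x-y)\,\mathbf 1\{\|Q(x-y)\|\le r\}\;\pi(dy|P(x)),\\
\omega(x)&=\int\min\{1,\|Q(x-y)\|^2/r^2\}\;\pi(dy|P(x)).
\end{aligned}
$$

Then $0\le\omega\le1$, $\ \|\psi(x)\|^2\le r^2\omega(x)$ and $\mathbb E\,\omega(X)=\rho(Q,r)^2$.

**Lemma 3.** *For each $\theta\in(0,1]$ there is $C_\theta\ge2$, depending only on $\theta$, with the following property. Let $j\ge1$ and $x,x'\in\mathbb R^n$, and suppose that*

$$\kappa:=\tau_j(x,x')+K^j\omega(x)+K^j\omega(x')\le\tfrac12 .$$

*Then*

$$
\frac1r\big\|QA^j(x-x')-K^j\psi(x)+K^j\psi(x')\big\|\le C_\theta\,\kappa+\theta\Big(\sqrt{K^j\omega(x)}+\sqrt{K^j\omega(x')}\Big).
$$

*Proof.* Draw $X_j\sim\mathbf t^j(\cdot|x)$ and then $Y\sim\pi(\cdot|P(X_j))$. Put

$$
E=Q(X_j-Y)\,\mathbf 1\{\|Q(X_j-Y)\|\le r\}.
$$

Define $X_j',Y',E'$ in the same way from $x'$. The laws of $Y$ and $Y'$ are within $\tau_j(x,x')$ in total variation. Also, $QX_j-E=QY$ except with probability at most $K^j\omega(x)$, and likewise for $x'$. The laws of $QX_j-E$ and $QX_j'-E'$ are therefore within $\kappa$.

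Subtract $QA^jx$ from both vectors, divide by $r$, and take the inner product with a unit vector $u$. This gives

$$
S=\xi+\zeta,\qquad S'=s+\xi'+\zeta',\qquad s=u^\top QA^j(x'-x)/r .
$$

Here $\xi$ and $\xi'$ are centered Gaussian with variance at most one. The variables $\zeta=-u^\top E/r$ and $\zeta'=-u^\top E'/r$ are bounded by one. They satisfy $\|\zeta\|_2^2\le K^j\omega(x)$ and $\|\zeta'\|_2^2\le K^j\omega(x')$. We do not assume that they are independent of $\xi$ and $\xi'$.

We must have $|s|\le4$. Indeed, $s>4$ would give $\mathbb P(S>2)\le0.16$ and $\mathbb P(S'>2)\ge0.84$, contrary to $\kappa\le1/2$. The case $s<-4$ is symmetric.

Choose $R$ so that a standard normal variable exceeds $R$ in absolute value with probability at most $(\theta/4)^2$. Let $\phi$ clip its argument to $[-R-5,R+5]$, and put $\chi(v)=v-\phi(v)$. The function $\chi$ is odd, so $\mathbb E\chi(\xi)=\mathbb E\chi(\xi')=0$. For $|h|\le5$,

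$$
|\chi(\xi+h)-\chi(\xi)|\le|h|\,\mathbf 1\{|\xi|>R\}.
$$

Let $U=|\mathbb ES-\mathbb ES'|$ and $V=\|\zeta\|_2+\|\zeta'\|_2$. We bound the contribution of $\phi$ by total variation and that of $\chi$ by Cauchy–Schwarz. This yields

$$
U\le2(R+5)\kappa+\tfrac\theta4(|s|+V).
$$

Since $|s|\le U+V$, it follows that $U\le4(R+5)\kappa+\theta V$. Finally, $\mathbb EE=K^j\psi(x)$ and $\mathbb EE'=K^j\psi(x')$. Taking the supremum over $u$ proves the lemma. ∎

We record the case $j=r=\theta=1$. Using $\|K\psi\|\le\sqrt{K\omega}$ and $K\omega\le\sqrt{K\omega}$, we get

$$
\min\{1,\|QA(x-x')\|\}\le C\Big(\tau_1(x,x')+\sqrt{K\omega(x)}+\sqrt{K\omega(x')}\Big). \tag{8}
$$

This holds for all $x$ and $x'$, since it is trivial when $\kappa>1/2$.

### A.3 Halving the Scale

**Lemma 4.** *Let $Q$ be a projection with the same rank as $Q_0$ and with $\|Q-M\|\le1/10$. Let $r\ge1$, and suppose that $\rho:=\rho(Q,r)\le1/40$. Then there is a projection $Q'$ of the same rank such that*

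$$
\|Q'-M\|\le C_1(\sqrt\delta+\rho),\qquad \rho(Q',r/2)\le\rho/4+C_1(\delta+\rho^{3/2}).
$$

*The constant $C_1$ depends only on $(\alpha,a)$.*

*Proof.* If $Q=0$, take $Q'=0$. Otherwise, decompose $\psi(x)=\psi_0+Bx+\psi_2(x)$, where $\psi_0$ is constant and the coordinates of $\psi_2$ lie in $\mathcal H$. Then

$$
\|K^m\psi_2\|_2\le a^{2m}\|\psi\|_2\le a^{2m}r\rho. \tag{9}
$$

The linear part is $B=\mathbb E[\psi(X)X^\top]=Q(I-M)-J$, where

$$
J=\mathbb E\big[Q(X-X')X^\top\,\mathbf 1\{\|Q(X-X')\|>r\}\big].
$$

The event in this expectation has probability at most $\rho^2$. For unit vectors $u$ and $v$, Hölder's inequality gives

$$
|u^\top Jv|\le\|u^\top Q(X-X')\|_4\,\|v^\top X\|_4\,\rho\le2\sqrt3\,\rho .
$$

Hence $\|J\|\le4\rho\le1/10$.

*The new subspace.* Put

$$
H=(Q-B)A^m=(QM+J)A^m.
$$

We have $H=QH$. For every unit vector $u\in\operatorname{ran}Q$,

$$
\|H^\top u\|\ge\alpha^m\|Mu+J^\top u\|\ge0.8\,\alpha^m .
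$$

Thus $H$ has the same rank as $Q$, and its nonzero singular values are at least $0.8\,\alpha^m$. Let $Q'$ be the projection onto the row space of $H$. Then

$$
\|Q'v\|\le1.25\,\alpha^{-m}\|Hv\|\qquad\text{for all }v. \tag{10}
$$

Projections of equal finite rank satisfy $\|Q'-Q_0\|=\|Q'(I-Q_0)\|$. By (10) and Lemma 2,

$$
\|Q'-Q_0\|\le1.25\,\alpha^{-m}\big(\|MA^m(I-Q_0)\|+\|J\|\big)\le C(\sqrt\delta+\rho).
$$

This proves the first claim. The bound does not involve $\|Q-M\|$, so tilts will not accumulate when the lemma is iterated.

*The new error.* From the decomposition of $\psi$,

$$
QA^m(x-x')-K^m\psi(x)+K^m\psi(x')=H(x-x')-K^m\psi_2(x)+K^m\psi_2(x').
$$

Apply Lemma 3 with $j=m$ and $\theta=\alpha^m/40$, and then use (10). This gives

$$
\begin{aligned}
\min\Big\{1,\frac{\|Q'(x-x')\|}{r/2}\Big\}\le\frac{2.5}{\alpha^m}\Big[&\frac{\|K^m\psi_2(x)\|+\|K^m\psi_2(x')\|}{r}+C_\theta\kappa\\
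&+\theta\Big(\sqrt{K^m\omega(x)}+\sqrt{K^m\omega(x')}\Big)\Big].
\end{aligned}
$$

The inequality also holds when $\kappa>1/2$, because its right side then exceeds one.

Set $(x,x')=(X,X')$ and take $L^2$ norms. Hypercontractivity gives $\|K^m\omega\|_2\le\|\omega\|_{4/3}\le\rho^{3/2}$. Together with (6), this yields $\|\kappa\|_2\le2m\delta+2\rho^{3/2}$. We also have $\|\sqrt{K^m\omega}\|_2=\rho$. By (9) and (5),

$$
\rho(Q',r/2)\le\frac{2.5}{\alpha^m}\Big[2a^{2m}\rho+2\theta\rho+C_\theta(2m\delta+2\rho^{3/2})\Big]\le\frac\rho4+C_1(\delta+\rho^{3/2}).\qquad∎
$$

We now iterate. Since $\rho(Q_0,r)\le\sqrt{2n}/r$, there is an integer $i\ge0$ with $\rho(Q_0,2^i)\le2C_1\delta$. Choose $\delta_0$ so small that $\|Q_0-M\|\le1/10$ and

$$
2C_1\delta\le\tfrac1{40},\qquad C_1\sqrt{2C_1\delta}\le\tfrac14,\qquad C_1(\sqrt\delta+2C_1\delta)\le\tfrac1{10}.
$$

Lemma 4 then halves the scale while preserving both $\rho\le2C_1\delta$ and $\|Q-M\|\le1/10$. After $i$ applications, we reach a projection $Q$ with

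$$
\|Q-M\|\le\tfrac1{10},\qquad\rho(Q,1)\le2C_1\delta. \tag{11}
$$

The dimension $n$ affects only the number of iterations.

### A.4 Parts (a) and (b)

Let $Q$ satisfy (11). We claim that every matrix $B$ with $B=B(I-Q)$ satisfies

$$
\min\{1,\|B\|_F\}\le20\,\rho(B,1). \tag{12}
$$

To see this, put $S=\|B(X-X')\|^2$. Then

$$
\mathbb ES=2\operatorname{tr}\big(B(I-M)B^\top\big)\ge\|B\|_F^2,\qquad \mathbb ES^2\le16\,\mathbb E\|BX\|^4\le48\|B\|_F^4 .
$$

The Paley–Zygmund inequality gives $\mathbb P(S\ge\|B\|_F^2/2)\ge1/192$, which proves (12).

The functional $\rho(\cdot,1)$ is subadditive, and it does not increase under left multiplication by a contraction. Equations (6), (8) and (11) give $\rho(QA,1)\le C\delta$. The output term of the defect gives $\rho(b^\top,1)\le2\delta$. Therefore

$$
\rho(QA(I-Q),1)\le\rho(QA,1)+\rho(Q,1)\le C\delta,\qquad \rho(b^\top(I-Q),1)\le C\delta .
$$

For small $\delta_0$, (12) now implies $\|QA(I-Q)\|_F\le C\delta$ and $\|(I-Q)b\|\le C\delta<1$.

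It remains to place $b$ exactly in the range. Let $\hat b=Qb/\|Qb\|$ and $\tilde Q=Q-\hat b\hat b^\top+bb^\top$. This is a projection of the same rank, and $\tilde Qb=b$. It satisfies

$$
\|\tilde Q-Q\|_F=\sqrt2\,\|(I-Q)b\|,\qquad\|\tilde Qv\|\le\|Qv\|+|b^\top v| .
$$

Hence $\|\tilde QA(I-\tilde Q)\|_F\le C\delta$ and $\rho(\tilde Q,1)\le C\delta$. We rename $\tilde Q$ as $Q$, which proves (a).

For (b), realize $X'$ as $F(P(X),U)$, where $U$ is uniform on $[0,1]$ and independent of $X$. By Fubini's theorem, there is a value $u$ for which $D=QF(\cdot,u)$ has truncated error at most $\rho(Q,1)\le C\delta$.

### A.5 Part (c)

Suppose that $\operatorname{rank}Q>k$. Define $\omega$ from this $Q$ with $r=1$. Since $\mathbb E[\Delta^+(X)^2+K\omega(X)]\le C\delta^2$, there is a point $x_0$ with

$$
\Delta^+(x_0)^2+K\omega(x_0)\le C\delta^2 .
$$

On the closed unit ball about $x_0$, we then have $\Delta\le\eta:=C\delta$. By (1), we also have $K\omega\le C\delta$ there. Consider the sphere

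$$
\mathcal S=\{x_0+v:\ v\in A^{-1}\operatorname{ran}Q,\ \|v\|=1\},
$$

whose dimension is at least $k$.

Let $p$ be the density of $\hat w$, and let $\nu_v$ be the law of $v+\hat w$. We have

$$
1-\mathrm{TV}(\nu_v,\nu_0)=\int\min\{p(z),p(z-v)\}\,dz .
$$

The integrand is jointly log-concave in $(z,v)$. By Prékopa's theorem [19], the integral is log-concave in $v$. Hence the set $\mathcal C=\{v:\mathrm{TV}(\nu_v,\nu_0)\le3\eta\}$ is convex.

Put $g=\hat f\circ P$, so that $\mathrm{TV}(\mu_x^1,\nu_{g(x)})\le\eta$ on $\mathcal S$. By (1), we can cover $\mathcal S$ by finitely many open balls with centers $x_i\in\mathcal S$, on each of which $\tau_1(\cdot,x_i)\le\eta$. Take a subordinate continuous partition of unity $(\phi_i)$, and define

$$
\tilde g(x)=\sum_i\phi_i(x)\,g(x_i).
$$

Whenever $\phi_i(x)>0$, the triangle inequality gives $g(x_i)-g(x)\in\mathcal C$. By convexity, $\tilde g(x)-g(x)\in\mathcal C$. Thus $\mathrm{TV}(\mu_x^1,\nu_{\tilde g(x)})\le4\eta$ throughout $\mathcal S$.

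The map $\tilde g:\mathcal S\to\mathbb R^k$ is continuous. By the Borsuk–Ulam theorem, it takes the same value at two antipodal points $x_0\pm v$. For this pair, $\tau_1(x_0+v,x_0-v)\le8\eta$. On the other hand, $\|QA(2v)\|=2\|Av\|\ge2\alpha$. Inequality (8) now gives $\min\{1,2\alpha\}\le C\sqrt\delta$, which is false for small $\delta_0$. Hence $\operatorname{rank}Q\le k$. ∎
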